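# Strict $L^p$-Universality Without Approximating Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios and Zamanlooy call a model class strictly $L^p$-universal if it is dense in a fine, non-metrizable topology which controls the supports of approximants as well as their errors. We ask whether such a class must contain approximating sequences, and study the question for models spanned by the translates of finitely many compactly supported kernels. In every dimension $d\ge6$ and for every countable ordinal $\alpha$, we show that some strictly universal model with ten smooth kernels reaches no non-zero non-negative function after $\alpha$ rounds of taking limits. We also show that the strictly universal $10$-tuples form a complete coanalytic set. Hence no Borel criterion decides whether a finite system of convolution equations has a non-zero solution. Already in the plane, four kernels can be strictly universal although no non-zero non-negative target can be approximated with bounded centres. Applications to positive definite kernels and to architopes are given.

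*Keywords:* Universal Approximation, Strict Topologies, Convolution Equations, Sequential Closures.

## 1 Introduction

Since Wiener's Tauberian theorem, the approximation power of translates has been read off from Fourier transforms. The same principle underlies the theory of universal kernels [14]. In a metrizable function space, such a density theorem supplies a sequence of models converging to each target.

Kratsios and Zamanlooy [11] introduced the stronger *strict $L^p$-universal approximation property* (UAP). In their topology, a sequence converges to a compactly supported target only if its supports eventually stay in one bounded set. Their *architope upgrade*, which cuts models off along a partition, produces such sequences. However, the topology is not metrizable, so density alone need not produce them. We examine this for the simplest classes which can be strictly universal without any upgrade.

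**Definition 1.1 (Kernel Model).** For $\kappa=(\kappa_1,\dots,\kappa_m)$ in $C_c(\mathbb R^d,\mathbb R)^m$, set
$$\mathcal K(\kappa)=\operatorname{span}\{\kappa_j(\cdot-c):1\le j\le m,\ c\in\mathbb R^d\}.$$
The points $c$ used in a linear combination are its *centres*.

**Problem 1.1 (From Density to Sequences).** If $\mathcal K(\kappa)$ has the strict $L^p$-UAP, is every compactly supported target the strict limit of a sequence in $\mathcal K(\kappa)$? If not, how often must limits be iterated?

Our answer comes from encoding an arbitrary countable tree in ten kernels. Each node contributes a nilpotent convolution operator, and incomparable nodes contribute operators with product zero. A delay equation then asks for an infinite backward orbit of a weighted sum of these operators. A non-zero orbit exists exactly when the tree has an infinite branch.

### Notation

We write $Q_n=[-n,n]^d$, $\check f(x)=f(-x)$ and $\hat f(\xi)=\int f(x)e^{x\cdot\xi}dx$. A possibly complex-valued $u\in L^1_{\rm loc}(\mathbb R^d)$ *annihilates* $\mathcal F\subseteq C_c(\mathbb R^d)$ if $\int fu\,dx=0$ for all $f\in\mathcal F$. Positive constants $c,C$ may change from line to line.

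For sequences of natural numbers, $t\preceq b$ means that $t$ is a prefix of $b$, and $|t|$ is the length of $t$. A *tree* is a subset of $\mathbb N^{<\mathbb N}$ closed under prefixes. It is *well-founded* if it has no infinite branch. The set $\mathrm{Tr}$ of trees carries the product topology.

### Contributions

Our first main result (Theorem 3.1) is the encoding of trees. The second (Theorem 3.2) solves Problem 1.1: no countable number of iterations suffices for all kernel models. Long chains of weak\* sequential closures in dual Banach spaces are known from Mazurkiewicz, Banach, Sarason, McGehee and Ostrovskii (see [15]), and [8] builds them from well-founded trees. The new difficulty here is that the subspace must consist of the combinations of translates of finitely many test functions.

Our third result (Theorem 3.3) concerns criteria for universality. Absence of common complex zeros of the $\hat\kappa_j$ rules out non-zero annihilators when $d=1$, by Schwartz [17], and for radial kernels, by Brown, Schreiber and Taylor [4]. The closest earlier work is that of Gurevich [5], who showed that this test fails in general when $d\ge2$. We show that *every* Borel test fails when $d\ge6$. This parallels the theorem of Kaufman and Solovay on closed sets of uniqueness (see [10]).

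Lastly, Theorem 3.4 shows that global uniqueness for a convolution system does not imply local uniqueness on any ball, in contrast with the local two-circles theorem of Berenstein and Gay [1].

### Organization of Paper

Section 2 reviews the strict topology and the one-dimensional case. Section 3 states the main results and their applications, and Section 4 concludes. The appendix contains the background and all proofs.

## 2 Preliminaries

Throughout, $1\le p<\infty$, outputs are scalar, and $\mathbb R^d$ is partitioned into the shells between consecutive cubes $Q_n$.

**Assumption 2.1.** The measure $\mu$ is absolutely continuous and finite on compact sets.

Local finiteness is needed when discussing continuous models, since a $\sigma$-finite measure can be infinite on every non-empty open set.

### 2.1 Strict Universality and Iterated Limits

Let $X_n$ be the space of functions in $L^p_\mu$ vanishing off $Q_n$, and let $X=\bigcup_nX_n$. These are $L^p_{\mu:n}$ and $L^p_{\mu:\infty}$ in [11]. A subset of $X$ is $\tau_\infty$-open if its trace on each $X_n$ is norm-open. The *strict topology* on $L^p_{\mu,\rm loc}$ is generated by $\tau_\infty$ and the usual open subsets of $L^p_\mu$ and $L^p_{\mu,\rm loc}$.

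A class $\mathcal F\subseteq C_c(\mathbb R^d)$ has the *strict $L^p$-UAP* if it is dense in this topology for every $\mu$ as in Assumption 2.1. It has the *global $L^p$-UAP* if it is dense in every such $L^p_\mu$.

**Proposition 2.2** (cf. [12, Theorem 1]). *The set $X$ is open and dense in the strict topology and inherits $\tau_\infty$. A sequence in $X$ converges to $g\in X$ if and only if it lies in a single $X_n$ and converges to $g$ in norm.*

**Definition 2.3 (Iterated Limits).** For $\mathcal F\subseteq X$, put $\mathcal F^{(0)}=\mathcal F$ and
$$\mathcal F^{(\alpha+1)}=\bigcup_n\overline{\mathcal F^{(\alpha)}\cap X_n}^{\,\|\cdot\|},$$
and take unions at limit ordinals.

Thus each step adds the strict limits in $X$ of sequences from the previous step. Since each $X_n$ is separable, the process stops at a countable ordinal, where it yields the $\tau_\infty$-closure of $\mathcal F$.

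### 2.2 Duality and the One-Dimensional Case

The next two propositions follow from classical arguments.

**Proposition 2.4.** *For a linear space $\mathcal F\subseteq C_c(\mathbb R^d)$, the following are equivalent:*

1. *$\mathcal F$ has the strict $L^p$-UAP;*
2. *$\mathcal F$ has the global $L^p$-UAP;*
3. *no non-zero $u\in L^1_{\rm loc}(\mathbb R^d)$ annihilates $\mathcal F$.*

As (3) does not involve $p$, we simply call such a class *strictly universal*.

**Proposition 2.5.** *Let $d=1$ and let the $\kappa_j$ be supported in $[-r,r]$. Then $\mathcal K(\kappa)$ is strictly universal if and only if the $\hat\kappa_j$ have no common complex zero. In that case, every $g\in X_n$ is the strict limit of a sequence with centres in $[-n-r,n+r]$.*

## 3 Main Results

In this section, closures and limits are taken for Lebesgue measure, while strict universality still refers to all $p$ and $\mu$. A *positive target* is a non-zero $g\in X$ with $g\ge0$. Let $\mathcal D(Q_n)$ be the Fréchet space of real smooth functions supported in $Q_n$.

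### 3.1 Kernel Models Encode Trees

**Theorem 3.1 (Encoding).** *Let $d\ge6$. There is a continuous map $T\mapsto\kappa^T$ from $\mathrm{Tr}$ to $\mathcal D(Q_2)^{10}$ such that:*

1. *if $T$ is well-founded, then $\mathcal K(\kappa^T)$ is strictly universal;*
2. *otherwise, the strict closure of $\mathcal K(\kappa^T)$ contains no positive target, for any $p$.*

### 3.2 The Gap Between Density and Approximation

**Theorem 3.2 (No Countable Number of Limits Suffices).** *Let $d\ge6$ and let $\alpha$ be a countable ordinal. There is a $\kappa\in\mathcal D(Q_2)^{10}$ such that $\mathcal K(\kappa)$ is strictly universal, but $\mathcal K(\kappa)^{(\alpha)}$ contains no positive target, for any $p$.*

For $\alpha=1$, the model is strictly universal and yet no sequence in it converges strictly to the indicator of a cube. The range of $\alpha$ is optimal, since each strictly universal model exhausts $X$ at a countable stage.

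**Theorem 3.3 (No Borel Criterion).** *Let $d\ge6$. The set of $\kappa\in\mathcal D(Q_2)^{10}$ for which $\mathcal K(\kappa)$ is strictly universal is complete coanalytic, and hence not Borel.*

By Proposition 2.4, this is the set of $\kappa$ for which the system $\check\kappa_1*u=\dots=\check\kappa_{10}*u=0$ has only the zero solution.

The control of centres in Proposition 2.5 is lost as soon as $d=2$.

**Theorem 3.4 (Centres Must Escape).** *For every $d\ge2$ there is a $\kappa\in\mathcal D(Q_2)^4$ such that $\mathcal K(\kappa)$ is strictly universal, but no positive target is the $L^p$-limit of a sequence in $\mathcal K(\kappa)$ with uniformly bounded centres.*

The proof exhibits solutions of the associated system on arbitrarily large balls which do not vanish on the unit cube.

### 3.3 Applications

#### 3.3.1 Kernel Regressors

**Corollary 3.5.** *Theorems 3.1–3.3 remain true with $\mathcal D(Q_2)^{10}$ replaced by the space of $100$-tuples of positive definite functions in $\mathcal D(Q_8)$.*

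#### 3.3.2 Architopes

The architope upgrade of $\mathcal F$ contains every $f1_{Q_n}$ with $f\in\mathcal F$. It can therefore improve even a class which is already strictly universal.

**Corollary 3.6.** *For the models of Theorem 3.2, every $g\in X$ is the strict limit of a single sequence of $\mathcal K(\kappa)$-architopes.*

## 4 Conclusion

For kernel models on the line, strict universality is decided by zeros and comes with approximating sequences. From dimension six on, it has no Borel characterization, and the number of limits it requires has no countable bound. Whether Theorems 3.2 and 3.3 hold for $2\le d\le5$ remains open.

# Appendix

## A Background

### A.1 Results Used

Let $\Pi=\{\operatorname{Re}\lambda>1\}$, with Hardy spaces $H^2$ and $H^\infty$.

- **Krein–Šmulian** [16, IV.6.4]. A convex subset of the dual of a Fréchet space is weak\*-closed if its intersection with the polar of every neighbourhood of $0$ is.
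- **Brown–Schreiber–Taylor** [4]. For $d\ge2$, a closed translation- and rotation-invariant subspace of $C^\infty(\mathbb R^d,\mathbb C)$ is the closed span of the functions $q(x)e^{x\cdot\xi}$, $q$ a polynomial, which it contains.
- **Hörmander** [7, Theorem 4.4.2]. Let $\varphi$ be plurisubharmonic on $\mathbb C^n$, and let $f$ be a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\varphi}<\infty$. Then $f=\bar\partial v$ for some $v$ with $\int|v|^2e^{-\varphi}(1+|\cdot|^2)^{-2}<\infty$.
- **Beurling–Lax** [6]. A non-zero closed $H^\infty$-invariant subspace of $H^2$ equals $JH^2$ with $J$ inner. The inner divisors of $e^{1-\lambda}$ are the unimodular multiples of $e^{a(1-\lambda)}$, $0\le a\le1$.
- **Mittag-Leffler** [3, II.3.5]. If a bounded operator $U$ on a Banach space has dense range, then a dense set of vectors $f_0$ extend to sequences with $f_i=Uf_{i+1}$ for all $i\ge0$.
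- **Trees** [9, Theorem 27.1]. The set $\mathrm{WF}$ of well-founded trees is complete coanalytic. In particular, it is not analytic.

### A.2 Differential Operators of Infinite Order

Let $\mathcal A_n$ be the algebra of entire functions $F=\sum F_\nu\xi^\nu$ on $\mathbb C^n$ with real coefficients such that
$$\|F\|_a=\sup_\xi|F(\xi)|e^{-a|\xi|^{4/5}}<\infty\quad\text{for some }a>0.$$
Let $\mathcal G_n$ consist of the smooth functions on $\mathbb R^n$ which satisfy $|\partial^\nu u|\le C_K^{|\nu|+1}(|\nu|!)^{9/8}$ on each compact $K$.

Cauchy's estimates give $|F_\nu|\le\|F\|_aC_a^{|\nu|}(|\nu|!)^{-5/4}$. Since $9/8<5/4$ and $(i+j)!\le2^{i+j}i!j!$, the series $F(\partial)u=\sum F_\nu\partial^\nu u$ converges in $C^\infty$ to an element of $\mathcal G_n$ whenever $u\in\mathcal G_n$. These operators do not enlarge supports and satisfy $(FG)(\partial)=F(\partial)G(\partial)$. The map $F\mapsto F(\partial)u$ is continuous from $\|\cdot\|_a$ to $C^\infty$.

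## B Proofs

### B.1 Proofs for Section 2

**Proof of Proposition 2.2.** The inclusions $(X,\tau_\infty)\to L^p_\mu\to L^p_{\mu,\rm loc}$ are continuous with dense range. Hence every non-empty finite intersection of generating open sets has a non-empty $\tau_\infty$-open trace on $X$. This proves the first claim.

A sequence contained in no $X_n$ has terms $f_{i_n}\notin X_n$ different from $g$, with $i_n\to\infty$. These form a closed set, because only finitely many lie in each $X_m$. So the sequence does not converge to $g$. On each $X_n$, the topology $\tau_\infty$ is the norm topology. ∎

**Proof of Proposition 2.4.** (1)⇒(2) holds because $X\to L^p_\mu$ is continuous with dense range.

(2)⇒(3). Let $u$ annihilate $\mathcal F$, and let $q$ be conjugate to $p$. Put $d\mu=w\,dx$, where $w=c_n(1+|u|)$ on the $n$-th shell. If the $c_n\ge1$ grow fast enough, then $u/w\in L^q_\mu$. This functional on $L^p_\mu$ vanishes on $\mathcal F$, so $u=0$.

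(3)⇒(1). Let $p>1$, so that $X$ is the dual of the Fréchet space $L^q_{\mu,\rm loc}$. The $\tau_\infty$-closure $V$ of $\mathcal F$ is linear, since each $\mathcal F^{(\alpha)}$ is. Every polar of a neighbourhood of $0$ lies in some $X_n$, on which the weak\* topology is the weak topology. As $V\cap X_n$ is weakly closed, $V$ is weak\*-closed by Krein–Šmulian.

If $V\ne X$, some non-zero $v\in L^q_{\mu,\rm loc}$ vanishes on $V$, and $u=v\,d\mu/dx$ contradicts (3). The case $p=1$ follows because the space $X$ for $p=2$ embeds continuously and densely into that for $p=1$. ∎

**Proof of Proposition 2.5.** A common zero $\xi$ gives the annihilator $e^{\xi x}$. Suppose there is none, and put $R=n+2r$. By Hahn–Banach, it suffices to show that if $u\in L^1[-R,R]$ annihilates the translates with $|c|\le R-r$, then $u=0$ on $(-n,n)$.

Extend $u$ by zero. Then $\check\kappa_j*u=f_j^-+f_j^+$, with $f^\pm_j$ supported within distance $r$ of $\pm R$. Comparing supports gives $\check\kappa_i*f_j^\pm=\check\kappa_j*f_i^\pm$. So $N^\pm(\xi)=\hat f_j^\pm(\xi)/\hat\kappa_j(-\xi)$ is the same for all $j$ with $\kappa_j\neq0$, and is entire. Moreover, $\hat u=N^-+N^+$.

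Entire quotients of functions of exponential type have exponential type. Indicator diagrams add under multiplication by a function of completely regular growth, such as $\hat\kappa_j$ [13, Chapters I, III, V]. Hence the diagram of $N^\pm$ lies in $[\pm R-2r,\pm R+2r]$. By Pólya's theorem, the Borel transform $\int u(x)(\zeta-x)^{-1}dx$ of $\hat u$ extends holomorphically off these two intervals. Its jump across $(-n,n)$ vanishes, so $u=0$ there. ∎

### B.2 From Equations to Kernels

Let $1\le n<d$ and $G_1,\dots,G_r,B\in\mathcal A_n$. A *chain* is a sequence $(u_i)_{i\in\mathbb Z}$ in $\mathcal G_n$ with
$$G_j(\partial)u_i=0\quad(1\le j\le r),\qquad u_{i-1}=B(\partial)u_i.\tag{1}$$
Write points of $\mathbb R^d$ as $(x,x',y)$ with $x\in\mathbb R^n$ and $y\in\mathbb R$. Let $\mathbf e$ be the unit vector in the $y$-direction.

Let $\psi_1\in\mathcal G_d$ equal $\exp(-(1-|\cdot|^2)^{-8})$ on the open unit ball and $0$ elsewhere. Then $\hat\psi_1(\xi)=f(\xi\cdot\xi)$ with $f$ entire and $f(0)\ne0$. Choose $\rho\in(0,1)$ so that $\rho^2$ is not a quotient of zeros of $f$, and let $\psi_2=\psi_1(\cdot/\rho)$. The transforms $\hat\psi_1,\hat\psi_2$ have no common zero. Brown–Schreiber–Taylor and mollification then give
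$$u*\psi_1=u*\psi_2=0\ \Longrightarrow\ u=0\qquad(u\in L^1_{\rm loc}).\tag{2}$$
We associate with (1) the following $2r+2$ kernels in $\mathcal D(Q_2)$:
$$G_j(-\partial_x)\psi_l,\qquad\psi_l-B(-\partial_x)\psi_l(\cdot-\mathbf e)\qquad(1\le j\le r,\ l=1,2).\tag{3}$$

**Lemma B.1.**

1. *If every chain is zero, then the kernels (3) give a strictly universal model.*
2. *For every chain, $u(x,x',y)=u_{\lfloor y\rfloor}(x)$ annihilates this model. If the $u_i$ are given and satisfy (1) only for $i\le N$, then $u$, extended by zero, annihilates the translates whose centres satisfy $c\cdot\mathbf e\le N-1$.*

*Proof.* The integrals of $u$ against the translates of (3) by $c$ are
$$G_j(\partial_x)U(c)\quad\text{and}\quad U(c)-B(\partial_x)U(c+\mathbf e),\qquad\text{where }U=u*\psi_l\in\mathcal G_d.$$
If they all vanish, then $u_i=U(\cdot,x',y+i)$ is a chain for each $(x',y)$. Thus $U=0$ for $l=1,2$, and (2) and Proposition 2.4 give the first claim. For the second, integrate by parts in $x$, term by term, to move the operators onto $u$. ∎

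Translating in $y$ lets us assume that a given positive target $g$ is *normalized*: it vanishes for $y\ge1$, but not almost everywhere on $\{0\le y<1\}$.

**Proof of Theorem 3.4.** Take $n=r=1$ and the functions of order zero
$$G(z)=\prod_{j\ge1}(1-z/2^j)^j,\qquad B(z)=\prod_{j\ge1}(1-z/2^j).$$
The tails $G^{[N]}=\prod_{j>N}(1-z/2^j)^j$ tend to $1$ locally uniformly and are dominated by $G(-|z|)$. So they tend to $1$ in $\|\cdot\|_1$. Also, $G$ divides $G^{[N]}B^N$ in $\mathcal A_1$. Every chain therefore satisfies
$$G^{[N]}(\partial)u_i=(G^{[N]}B^N)(\partial)u_{i+N}=0.$$
Letting $N\to\infty$ gives $u_i=0$, so the model is strictly universal.

Now fix $N\ge1$ and $a=2^{N+1}$. Put $u_i=B(\partial)^{N-i}(x^Ne^{ax})$ for $i\le N$. At $a$, the function $G$ has a zero of order $N+1$ and $B$ has a simple zero. Thus (1) holds for $i\le N$, with $u_0=N!B'(a)^Ne^{ax}$ and $u_i=0$ for $i<0$.

The resulting $u$ is locally bounded, and $\int gu\ne0$ for every normalized positive target $g$. For large $N$, it annihilates all translates with centres in a given bounded set. Their combinations therefore cannot converge to $g$. ∎

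### B.3 Technical Lemmas for Theorem 3.1

List $\mathbb N^{<\mathbb N}$ as $t_1,t_2,\dots$, placing each sequence after its proper prefixes. Put $\delta_i=e^{-4^i}$. For each finite or infinite sequence $b$, let
$$s_b=\sum_{i:\,t_i\preceq b}\delta_i\in[0,1].$$
Let $E$ be the set of all $s_b$, and let $E_t=\{s_b:t\preceq b\}$. Since $\sum_{j>l}\delta_j\le\delta_l/2$, considering the first index at which two sums differ gives
$$|s_b-s_{b'}|\ge\delta_i/2\qquad\text{if }t_i\preceq b\text{ and }t_i\not\preceq b'.\tag{4}$$

Let $\Sigma=\{|\arg z|\le\pi/6\}$. For $\lambda\in\Pi$, put $\zeta=\lambda+\lambda^{9/10}$ and $z(\lambda)=\zeta^{1/3}$, using principal branches. Then
$$z(\lambda)\in\Sigma,\qquad|\lambda|\le|\zeta|\le2|\lambda|,\qquad\operatorname{Re}\zeta\ge\operatorname{Re}\lambda+c|\lambda|^{9/10}.\tag{5}$$

The first lemma builds a map which is bounded along one half-plane for each point of $E$, and large in between.

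**Lemma B.2.** *There is a $\Phi=(\Phi_1,\Phi_2,\Phi_3)\in\mathcal A_2^3$ such that:*

- *(a) $|\Phi(z,s)|\ge|z|^5$ for all sufficiently large $z\notin\Sigma$ and all $s\in\mathbb C$;*
- *(b) if $\Gamma\subset\mathbb C$ is bounded and at positive distance from $E$, then $|\Phi(z,s)|\ge|z|^5$ for all sufficiently large $z\in\mathbb C$ and all $s\in\Gamma$;*
- *(c) $\Phi(z(\lambda),s)$ is bounded on $\Pi\times E$.*

*Proof. Step 1: two products.* For $0<\rho<1$, the product $h_\rho(z)=\prod_{n\ge1}(1-zn^{-1/\rho})$ has order $\rho$ and finite type. Off the negative axis,
$$\log h_\rho(-z)=\int_0^\infty\frac{z\lfloor\tau^\rho\rfloor}{\tau(\tau+z)}\,d\tau.$$
Replacing $\lfloor\tau^\rho\rfloor$ by $\tau^\rho$ changes it by at most $\min(\tau^\rho,1)$. Hence, uniformly for $r\ge2$ and $\pi/48\le|\theta|\le\pi$,
$$\log|h_\rho(re^{i\theta})|=\frac{\pi r^\rho}{\sin\pi\rho}\cos\big(\rho(\pi-|\theta|)\big)+O(\log r).\tag{6}$$

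For $\rho=3/5$, the cosine equals $\sin\frac35(|\theta|-\frac\pi6)$. So $\Phi_3=z^Kh_{3/5}(z)$ gives (a) for a large integer $K$. Moreover, $|h_\rho(re^{i\theta})|$ increases with $|\theta|$, and $\cos3\theta\le3(\frac\pi6-|\theta|)$ on $\Sigma$. Thus, for large $z\in\Sigma$,
$$\log|\Phi_3(z)|\le-c|z|^{3/5}\frac{\operatorname{Re}z^3}{|z|^3}+C\log|z|.$$
At $z=z(\lambda)$, the right side is at most $-c|\lambda|^{1/10}+C\log|\lambda|$, by (5). This proves (c) for $\Phi_3$.

Next, let $h(z)=h_{4/5}(e^{3\pi i/16}z)\,h_{4/5}(e^{-3\pi i/16}z)\in\mathcal A_1$. For $z\in\Sigma$, both rotated points have $\pi/48\le|\theta|\le17\pi/48<3\pi/8$, where the cosine in (6) is negative. Hence
$$-C_0|z|^{4/5}\le\log|h(z)|\le-c_0|z|^{4/5}\qquad\text{for large }z\in\Sigma.\tag{7}$$

*Step 2: two lacunary series.* Fix $A>0$ with $A^{4/5}>3C_0$. Put $n_k=2^k$ and $q_k(s)=\prod_{i\le k}(s-s_{t_i})$. For $j=1,2$, define
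$$\Psi_j(z,s)=\sum_{k\ge1,\ k\equiv j\ (\mathrm{mod}\ 2)}q_k(s)\big(Az/n_k^{5/4}\big)^{n_k},\qquad\Phi_j=h\Psi_j.$$
With $R=(A|z|)^{4/5}$, the $k$-th term has modulus $|q_k(s)|(R/n_k)^{5n_k/4}$. Since $n^n\ge n!$,
$$(R/n)^{5n/4}\le e^{5MR/4}M^{-5n/4}\qquad\text{for every }M>0.\tag{8}$$
We have $|q_k(s)|\le(1+|s|)^k\le\exp(2n_k+\log^2(1+|s|))$. So (8) with $M=e^2$ shows that $\Psi_j\in\mathcal A_2$.

Let $s=s_b$, and let $t$ be the longest prefix of $b$ among $t_1,\dots,t_k$. Then $|s-s_t|\le\delta_k$, and so $|q_k|\le e^{-n_k^2}$ on $E$. By (8), $|\Psi_j|\le C_Me^{5MR/4}$ on $\mathbb C\times E$ for every $M>0$. Taking $M$ small and using (7) completes (c).

*Step 3: the lower bound.* On $\Gamma$ we have $\big|\log|q_k|\big|\le Ck$. For large $R$, choose $k$ with $1/4\le n_k/R<1/2$, so that $k=O(\log R)$. Write $(R/n)^{5n/4}=\exp(\frac54R\,\omega(n/R))$, where $\omega(\tau)=-\tau\log\tau$. In the series containing the $k$-th term:

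- that term has modulus at least $\exp(\frac58R\log2-Ck)$, since $\omega\ge\frac12\log2$ on $[\frac14,\frac12]$;
- the earlier terms total at most $k\exp(\frac{15}{32}R\log2+Ck)$, since $\omega\le\frac38\log2$ on $(0,\frac18]$;
- the later terms total at most $e^{C(k+2)}+\sum_le^{Cl}2^{-n_l}$, since $n_{k+2}\ge R$ and $n_l\ge2R$ for $l>k+2$.

Thus $\max_j|\Psi_j|\ge e^{R/3}$ for large $R$ and $s\in\Gamma$. With (7) and the choice of $A$, this gives (b) for $z\in\Sigma$. For $z\notin\Sigma$, use (a). ∎

We next pass to the graph of $\Phi$, using the $\bar\partial$-interpolation method of Hörmander and of Berenstein and Taylor [2]. Write $\xi=(z,s)$. For $0\le j\le3$, define the plurisubharmonic weights
$$W_j(\xi,w_1,\dots,w_j)=\Big(1+|\xi|^2+\sum_{i\le j}|w_i|^2+\sum_{i>j}|\Phi_i(\xi)|^2\Big)^{2/5}.$$
Let $\mathcal B_j$ be the algebra of entire functions on $\mathbb C^{2+j}$ with real coefficients and $|F|\le Ce^{aW_j}$ for some *exponent* $a\ge0$. Thus $\mathcal B_3=\mathcal A_5$. We use two facts, in which $c$ depends only on $\Phi$.

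**(S)** If $f$ is a smooth $\bar\partial$-closed $(0,1)$-form with $|f|\le Ce^{aW_j}$, then $f=\bar\partial v$ with $ve^{-(a+2)W_j}\in L^2$.

**(P)** If $ve^{-aW_j}\in L^2$ and $v$ is holomorphic on the $\delta$-neighbourhood of a set $Z$, then $|v|\le Ce^{(a+c)W_j}$ on $Z$.

Fact (S) is Hörmander's theorem with $\varphi=2(a+1)W_j$. For (P), note that $|\Phi|+|\nabla\Phi|\le Ce^{c|\xi|^{4/5}}$. So $W_j$ varies by a bounded amount on a ball of radius $\min(\delta,1)e^{-c|\xi|^{4/5}}$, and the mean value inequality on that ball gives the bound.

All data below are invariant under $v\mapsto\overline{v(\bar{\,\cdot\,})}$. We average each solution in (S) with its image, so that the resulting entire functions have real coefficients.

**Lemma B.3.** *The map $F\mapsto F(\xi,\Phi(\xi))$ from $\mathcal A_5$ to $\mathcal B_0$ is onto. Its kernel is generated by $G_j=w_j-\Phi_j(\xi)$, $j=1,2,3$. A function of exponent $a$ has a preimage of exponent $a+c$, where $c$ depends only on $\Phi$.*

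*Proof.* It suffices to prove the corresponding statements for each restriction $\mathcal B_j\to\mathcal B_{j-1}$ to $\{G_j=0\}$. Note that $|W_j-W_{j-1}|\le1$ where $|G_j|\le1$.

Let $g\in\mathcal B_{j-1}$ have exponent $a$. Take a smooth radial $\chi$ on $\mathbb C$ which equals $1$ near $0$ and is supported in the unit disc. The form $g\,\bar\partial(\chi\circ G_j)/G_j$ is smooth, closed and bounded by $Ce^{(a+c)W_j}$. Write it as $\bar\partial v$ using (S). Then $(\chi\circ G_j)g-G_jv$ is entire and restricts to $g$. By (P), it has exponent $a+c$ for a larger $c$.

If $F\in\mathcal B_j$ restricts to zero, then $F/G_j$ is entire. It is bounded by $|F|$ where $|G_j|\ge1$. Elsewhere, the maximum principle in $w_j$ bounds it by the maximum of $|F|$ on the circle $|G_j|=1$. Hence $F/G_j\in\mathcal B_j$. ∎

**Lemma B.4 (A Tree of Nilpotents).** *There are $G_1,\dots,G_4\in\mathcal A_5$, a number $a$, and, for each $t\in\mathbb N^{<\mathbb N}$, a constant $C_t$ and a function $P_t\in\mathcal A_5$ with $\|P_t\|_a<\infty$, such that:*

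1. *The ideal $\mathcal I=(G_1,\dots,G_4)$ contains each $P_t^{|t|+1}$. It also contains $P_tP_{t'}$ whenever $t$ and $t'$ are incomparable.*
2. *For every $b\in\mathbb N^{\mathbb N}$ there is a holomorphic $\gamma:\Pi\to\mathbb C^5$, real on the real axis, with $|\gamma(\lambda)|\le C|\lambda|^{1/3}$ and*
$$G_j\circ\gamma=0\ \ (j\le3),\qquad G_4\circ\gamma=e^{-\zeta},\qquad\big|P_t\circ\gamma-1_{t\preceq b}\,e^{-\zeta/(|t|+1)}\big|\le C_te^{-\operatorname{Re}\lambda}.$$

*Proof.* Put $S=e^{-z^3}$ and $S_t=e^{-z^3/(|t|+1)}$. These have modulus at most $1$ on $\Sigma$. By Lemma B.2(a), $W_0\ge|z|^4$ for large $z\notin\Sigma$. So they lie in $\mathcal B_0$ with exponent $1$.

For $t=t_i$, choose a smooth real function $\chi_t$ on $\mathbb C$ with $\chi_t(\bar s)=\chi_t(s)$. Require it to equal $1$ where $\operatorname{dist}(s,E_t)\le\delta_i/8$ and $0$ where $\operatorname{dist}(s,E_t)\ge\delta_i/4$. By (4):

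- $\chi_t(s_b)=1_{t\preceq b}$;
- $\chi_t$ is locally constant on the open $\delta_i/8$-neighbourhood of $E$;
- $\chi_t\chi_{t'}=0$ for incomparable $t,t'$.

Lemma B.2(b), with $\Gamma=\operatorname{supp}\bar\partial\chi_t$, shows that $\bar\partial(\chi_t(s)/S(z))$ is bounded by a constant multiple of $e^{W_0}$. By (S), it equals $\bar\partial v_t$ with $v_te^{-3W_0}\in L^2$. Thus
$$e_t=\chi_t-Sv_t$$
is entire. By (P), $e_t\in\mathcal B_0$ with an exponent independent of $t$. Since $v_t$ is holomorphic near $\mathbb C\times E$, (P) also gives $|v_t|\le C'_te^{cW_0}$ on that set. For incomparable $t,t'$, the entire function
$$e_te_{t'}/S=-v_te_{t'}-\chi_tv_{t'}$$
belongs to $\mathcal B_0$, again by (P).

Take $G_1,G_2,G_3$ from Lemma B.3. Let $G_4$ be a preimage of $S$, and let the $P_t$ be preimages of $S_te_t$ with a common exponent. By that lemma, $\mathcal I$ is the full preimage of $S\mathcal B_0$. This gives the first claim.

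For the second, put $\gamma(\lambda)=(z(\lambda),s_b,\Phi(z(\lambda),s_b))$. By Lemma B.2(c), both $|\gamma|$ and $W_0(z(\lambda),s_b)$ are at most $C|\lambda|^{1/3}$, uniformly in $b$. The identities for $G_j\circ\gamma$ hold by construction. The remaining difference has modulus $|S_tSv_t|$, which by (5) is at most
$$C'_t\exp\big(-\operatorname{Re}\lambda-c|\lambda|^{9/10}+C|\lambda|^{1/3}\big)\le C_te^{-\operatorname{Re}\lambda}.\qquad∎$$

### B.4 Proofs of the Main Results

**Proof of Theorem 3.1.** Choose $\varepsilon_t>0$ with $\sum_t\varepsilon_t(1+C_t+\|P_t\|_a)<\infty$, and set
$$B_T=\sum_{t\in T}\varepsilon_tP_t.$$
Let $\kappa^T$ be the ten kernels (3) for $n=5$, the functions $G_1,\dots,G_4$, and $B=B_T$. The map $T\mapsto B_T$ is continuous for $\|\cdot\|_a$, so $T\mapsto\kappa^T$ is continuous.

*Well-founded trees.* Let $(u_i)$ be a chain. Every element of $\mathcal I$ kills every $u_i$. We claim that $P_t(\partial)u_i=0$ for all $t\in T$ and all $i$. By well-founded induction, we may assume this for all proper extensions of $t$ in $T$.

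Put $N_t=\sum_{t'\preceq t}\varepsilon_{t'}P_{t'}$. In the expansion of $(P_tB_T)(\partial)u_{i+1}$, the terms indexed by proper extensions of $t$ vanish by induction. Those indexed by nodes incomparable with $t$ vanish by Lemma B.4(1). Hence, for every $i$ and every $k\ge1$,
$$P_t(\partial)u_i=(N_tP_t)(\partial)u_{i+1}=\dots=(N_t^kP_t)(\partial)u_{i+k}.$$
Modulo $\mathcal I$, the element $N_t$ is a finite sum of nilpotents, so $N_t^k\in\mathcal I$ for large $k$. This proves the claim. It follows that $u_i=B_T(\partial)u_{i+1}=0$, and Lemma B.1 gives strict universality.

*Trees with an infinite branch $b$.* Take $\gamma$ from Lemma B.4(2). The algebra $H^\infty$ acts by multiplication on the non-zero Hilbert space
$$\mathcal H=H^2/e^{-\lambda}H^2.$$
All four functions $G_j\circ\gamma$ act as zero, since $e^{-\zeta}\in e^{-\lambda}H^\infty$.

Call $U\in H^\infty$ *slow* if, for each $\eta>0$, we have $|U(\lambda)|\ge e^{-\eta\lambda}$ for all large real $\lambda$. A slow $U$ has dense range on $\mathcal H$. Indeed, by Beurling–Lax, the closure of $UH^2+e^{-\lambda}H^2$ is $e^{-\sigma\lambda}H^2$ for some $\sigma\in[0,1]$. It contains $U/\lambda$, so $|U(\lambda)|\le C\lambda e^{-\sigma\lambda}$ for real $\lambda\ge2$. This forces $\sigma=0$.

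By Lemma B.4(2), $\beta=B_T\circ\gamma$ lies in $H^\infty$. For real $\lambda$ and every finite prefix $t$ of $b$,
$$\beta(\lambda)\ge\varepsilon_te^{-2\lambda/(|t|+1)}-Ce^{-\lambda}.$$
Since $|t|$ can be arbitrarily large, $\beta$ is slow and eventually positive on the real axis.

Let $D(\lambda)=e^{-\sqrt\lambda}$, so that $D\beta$ is also slow. By Mittag-Leffler, a dense set of $f_0\in\mathcal H$ extend to sequences with $f_i=D\beta f_{i+1}$. Put $\tilde f_i=D^if_i$ for $i\ge0$ and $\tilde f_i=\beta^{-i}f_0$ for $i<0$. Then $\tilde f_{i-1}=\beta\tilde f_i$ for all $i\in\mathbb Z$. Given $\ell\in\mathcal H^*$, define
$$u_i(x)=\ell\big((e^{x\cdot\gamma}D)\tilde f_i\big)\qquad(x\in\mathbb R^5).$$

Since $|\gamma|\le C|\lambda|^{1/3}$ and $|D|\le e^{-\sqrt{|\lambda|/2}}$, we have
$$\|\gamma^\nu e^{x\cdot\gamma}D\|_\infty\le C^{|\nu|+1}(|\nu|!)^{2/3}$$
for $x$ in any fixed bounded subset of $\mathbb C^5$. So $x\mapsto e^{x\cdot\gamma}D$ is an entire $H^\infty$-valued map and $u_i\in\mathcal G_5$. For $F\in\mathcal A_5$, termwise differentiation gives
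$$F(\partial)u_i(x)=\ell\big(((F\circ\gamma)e^{x\cdot\gamma}D)\tilde f_i\big).$$
Thus $(u_i)$ is a chain. Lemma B.1 turns it into a locally bounded annihilator $u$ of $\mathcal K(\kappa^T)$.

Let $g$ be a normalized positive target. Then $\int gu=\ell(Vf_0)$, where $V\in H^\infty$ is the finite sum
$$V=\sum_{i\le0}\beta^{-i}\int_{\{i\le y<i+1\}}g(x,x',y)\,e^{x\cdot\gamma}D\;dx\,dx'\,dy.$$
For large real $\lambda$, all terms are non-negative, and the term $i=0$ is at least $c\exp(-C\lambda^{1/3}-\sqrt\lambda)$. So $V$ is slow, and is in particular a non-zero operator on $\mathcal H$.

We may therefore choose $f_0$ in the dense set above, and then $\ell$, so that $\int gu\ne0$. The set $\{f\in X:\int fu=0\}$ is $\tau_\infty$-closed, contains $\mathcal K(\kappa^T)$, and omits $g$. ∎

**Proof of Theorem 3.2.** It suffices to treat $p=1$, because the iterated limits for any $p$ are among those for $p=1$. We claim that
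$$A_\alpha=\{(T,g)\in\mathrm{Tr}\times L^1(\mathbb R^d):g\in\mathcal K(\kappa^T)^{(\alpha)}\}$$
is analytic for every countable $\alpha$.

The set $A_0$ is a countable union of continuous images of spaces $\mathrm{Tr}\times\mathbb R^N$. Next, $(T,g)\in A_{\alpha+1}$ means that there are $n$ and $(f_i)\in X_n^{\mathbb N}$ with $f_i\to g$ and $(T,f_i)\in A_\alpha$ for all $i$. Analytic sets are closed under countable unions, countable intersections and projections. The claim follows by induction.

Positive targets form a Borel subset of $L^1$. So the trees $T$ for which $\mathcal K(\kappa^T)^{(\alpha)}$ contains one form an analytic set. By Theorem 3.1(2), this set is contained in $\mathrm{WF}$. Since $\mathrm{WF}$ is not analytic, some well-founded $T$ lies outside it. Take $\kappa=\kappa^T$. ∎

**Proof of Theorem 3.3.** A non-zero annihilator can be mollified, translated and rescaled. So $\mathcal K(\kappa)$ fails to be strictly universal exactly when it has an annihilator $u\in C(\mathbb R^d,\mathbb C)$ with $u(0)=1$. Such pairs $(\kappa,u)$ form a closed subset of a Polish space. Hence the strictly universal tuples form a coanalytic set. Theorem 3.1 reduces $\mathrm{WF}$ to it continuously. ∎

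### B.5 Proofs of the Applications

**Proof of Corollary 3.5.** Given $\kappa=\kappa^T$, put $g_{ij}=\kappa_i*\check\kappa_j$. Consider the $55$ even functions $g_{ij}+g_{ji}$ ($i\le j$) and the $45$ odd functions $g_{ij}-g_{ji}$ ($i<j$). For each function $h$ on this list, take the kernel $h*\check h=\pm h*h$. These $100$ kernels are positive definite, lie in $\mathcal D(Q_8)$, and depend continuously on $T$. Every annihilator of $\mathcal K(\kappa)$ annihilates the new model.

Conversely, let $u\ne0$ annihilate the new model, so that $h*h*u=0$ for each $h$. Choose a non-zero $u'=h_1*\dots*h_k*u$ with $k\ge0$ maximal. This is possible because no factor can repeat. Then $g_{ij}*u'=0$ for all $i,j$.

If all $\check\kappa_j*u'$ vanish, then $u'$ annihilates $\mathcal K(\kappa)$. Otherwise, some $v=\check\kappa_j*u'\ne0$ satisfies $\kappa_i*v=0$ for all $i$, and $\check v$ annihilates $\mathcal K(\kappa)$. So Theorem 3.1 holds for the new kernels, and the proofs of Theorems 3.2 and 3.3 apply unchanged. ∎

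**Proof of Corollary 3.6.** Let $g\in X_n$. By Proposition 2.4, there are $f_i\in\mathcal K(\kappa)$ converging to $g$ in $L^p$. The architopes $f_i1_{Q_n}$ converge to $g$ in $X_n$, and hence strictly. ∎

## References

1. C. A. Berenstein and R. Gay. A local version of the two-circles theorem. *Israel J. Math.* 55, 1986.
2. C. A. Berenstein and B. A. Taylor. Interpolation problems in $\mathbb C^n$ with applications to harmonic analysis. *J. Analyse Math.* 38, 1980.
3. N. Bourbaki. *General Topology*, Chapters 1–4. Springer, 1989.
4. L. Brown, B. M. Schreiber and B. A. Taylor. Spectral synthesis and the Pompeiu problem. *Ann. Inst. Fourier* 23(3), 1973.
5. D. I. Gurevich. Counterexamples to a problem of L. Schwartz. *Funct. Anal. Appl.* 9, 1975.
6. K. Hoffman. *Banach Spaces of Analytic Functions*. Prentice-Hall, 1962.
7. L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
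8. A. J. Humphreys and S. G. Simpson. Separable Banach space theory needs strong set existence axioms. *Trans. Amer. Math. Soc.* 348, 1996.
9. A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
10. A. S. Kechris and A. Louveau. *Descriptive Set Theory and the Structure of Sets of Uniqueness*. Cambridge University Press, 1987.
11. A. Kratsios and B. Zamanlooy. A canonical transform for strengthening the local $L^p$-type universal approximation property. arXiv:2006.14378, 2020.
12. A. Kratsios and B. Zamanlooy. Do ReLU networks have an edge when approximating compactly-supported functions? *Trans. Mach. Learn. Res.*, 2022.
13. B. Ja. Levin. *Distribution of Zeros of Entire Functions*. American Mathematical Society, 1980.
14. C. A. Micchelli, Y. Xu and H. Zhang. Universal kernels. *J. Mach. Learn. Res.* 7, 2006.
15. M. I. Ostrovskii. Weak\* sequential closures in Banach space theory and their applications. arXiv:math/0203139, 2002.
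16. H. H. Schaefer. *Topological Vector Spaces*. Springer, 1971.
17. L. Schwartz. Théorie générale des fonctions moyenne-périodiques. *Ann. of Math.* 48, 1947.
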